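# A Short Proof of the Bound on the Data Size Needed for Removing Deceptive Patterns

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In a small set of labeled Boolean vectors, a pattern may be frequent among the true examples and infrequent among the false ones by mere chance. Haraguchi, Yagiura, Boros and Ibaraki gave data sizes beyond which the expected number of such patterns on $n$ variables is at most $n\varepsilon$. In this paper, we give a short proof of their theorem that uses no outside result. We show that each pattern on $k$ variables passes both frequency tests with probability at most $\varepsilon(2n)^{-k}$, and add up these numbers. The only probabilistic estimate needed is obtained by one differentiation. The proof drops one of the original hypotheses and improves $n\varepsilon$ to $\min\{n,e-1\}\varepsilon$. A small modification reduces the sufficient size of a random data set from $O(n\log n)$ to the optimal order $\log n$.

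**key words:** *frequent/infrequent patterns, data size, binomial tails, probabilistic analysis*

## 1. Introduction

### 1.1 Background

A pattern that separates true examples from false ones can be trusted only if the data set is large enough to make an accidental separation unlikely. Haraguchi et al. [3] called the accidental patterns *deceptive*. They proposed to regard a data set as large enough when random data of the same size contain almost no separating patterns. Their main theorem [3, Theorem 6] bounds this size from above, and our purpose is to simplify its proof.

### 1.2 Preliminaries

We follow the notation of [3]. Let $\mathbf B=\{0,1\}$. A *pattern* $r=(J,b)$ consists of a nonempty set $J\subseteq\{1,\dots,n\}$ and a vector $b\in\mathbf B^{|J|}$. It *appears* in $x\in\mathbf B^n$ if $x|_J=b$, and its *level* is $|J|$. There are $2^k\binom nk$ patterns of level $k$, and each appears in $2^{n-k}$ vectors.

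A *domain* $D$ provides two probability distributions $P_1$ and $P_0$ on $\mathbf B^n$. We draw $m_1\ge1$ true examples from $P_1$ and $m_0\ge1$ false examples from $P_0$, all independently. For $a_1,a_0\in[0,1]$, an *$(a_1,a_0)$-pattern* is a pattern that appears in at least $a_1m_1$ true examples and in at most $a_0m_0$ false examples.

Let $c_1(r)$ (resp., $c_0(r)$) be the probability that $r$ appears in one true (resp., false) example. We write the two binomial tails as

$$
b_+(m,a,c)=\sum_{am\le j\le m}\binom mj c^j(1-c)^{m-j},\qquad
b_-(m,a,c)=\sum_{0\le j\le am}\binom mj c^j(1-c)^{m-j}.
$$

The probability that $r$ is an $(a_1,a_0)$-pattern is then

$$
\pi(r)=b_+(m_1,a_1,c_1(r))\;b_-(m_0,a_0,c_0(r)), \tag{1}
$$

and the expected number of $(a_1,a_0)$-patterns is $E_D=\sum_r\pi(r)$.

### 1.3 Description of Problems

As in [3], every domain is subject to the following condition.

**Assumption 1:** There are constants $p$ and $q$ such that $P_1(x)\le p$ and $P_0(x)\ge q$ for all $x\in\mathbf B^n$.

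The *random domain* $R$, in which both distributions are uniform, has $p=q=2^{-n}$. For $\varepsilon\in(0,1]$ and $t,s>0$, we put

$$
K=n-\log_2\frac{a_0+s}{q},\qquad
M_1(t)=\frac{n\ln(2n)-\ln\varepsilon}{2t^2},\qquad
M_0(s)=\frac{K\ln(2n)-\ln\varepsilon}{2s^2}.
$$

(The number $K$ is written $K_-(s)$ in [3].) Theorem 6 of [3] asserts that $E_D\le n\varepsilon$ whenever

$$
s\le \frac{q(a_1-t)}{p}-a_0,\qquad m_1\ge M_1(t),\qquad m_0\ge M_0(s), \tag{2}
$$

and, in addition,

$$
t\le a_1(1-1/e^2),\qquad s<1,\qquad m_1\ge\frac{n\ln(2n)-\ln\varepsilon}{a_1}. \tag{3}
$$

These conditions force $q>0$, which we assume throughout. We will prove the assertion from (2) alone.

Section 2 reviews the earlier proof and the origins of our tools. Sections 3.1 and 3.2 contain the whole new proof, Sect. 3.3 gives a refinement, and Sect. 4 concludes.

## 2. Related Works

The proof in [3] is the only earlier one that we know. It quotes two concentration inequalities, due to Chernoff and to Hoeffding, and derives three intermediate theorems, each for its own range of levels and with its own data size. Each of them also uses the monotonicity of a binomial tail in the success probability. A comparison of the ranges then shows that every level contributes at most $\varepsilon$. (The two ranges treated by Hoeffding's inequality in fact cover all levels already.)

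We keep the basic observation of [3]: short patterns are too common among the false examples, and long patterns are too rare among the true ones. We replace the three theorems and the comparison of their ranges by one inequality for a single pattern. The two quoted inequalities and the monotonicity step are replaced by one lemma, which is proved in a few lines.

Allotting a smaller error probability to a longer pattern is a familiar device; see, e.g., the layered critical values of Webb [9]. The inequality in Lemma 1 is due to Okamoto [7] and Hoeffding [4]. Our proof of it is a differential form of the likelihood ratio argument (Chen [1], Mulzer [6, Sect. 3.4]), merged with the usual calculus proof of Pinsker's inequality. In this form it needs neither a moment generating function nor relative entropy. The refinement in Sect. 3.3 is modeled on the inequality $h(u^\gamma)\le h(u)^\gamma$, $\gamma\ge1$, for the probability $h$ of an increasing event [2, Chap. 2].

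Sample sizes logarithmic in $n$ are known for patterns of bounded level; see Toivonen [8] for the sampling estimate and Jothishwaran et al. [5] for the VC dimension. The logarithmic bound in Sect. 3.3 concerns the expected number of patterns of all levels together.

## 3. Upper Bounds on the Needed Data Size

### 3.1 Preliminaries

**Lemma 1:** Let $a,c\in[0,1]$ and $t>0$. If $c\le a-t$, then $b_+(m,a,c)\le e^{-2mt^2}$. If $c\ge a+t$, then $b_-(m,a,c)\le e^{-2mt^2}$.

**Proof :** Let $F(u)=b_+(m,a,u)$. For $0<u<a$, each term $\binom mj u^j(1-u)^{m-j}$ of $F$ has logarithmic derivative

$$
\frac{j-mu}{u(1-u)}\ \ge\ 4m(a-u), \tag{4}
$$

because $j\ge am$ and $u(1-u)\le1/4$. Hence $F(u)e^{2m(a-u)^2}$ is nondecreasing on $[0,a]$. Its value at $u=a$ is $F(a)\le1$, so $F(c)\le e^{-2m(a-c)^2}\le e^{-2mt^2}$. The second claim follows from $b_-(m,a,c)=b_+(m,1-a,1-c)$. □

### 3.2 Probabilistic Analysis on $E_D$

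The following theorem contains Theorem 6 of [3].

**Theorem 1:** Let $\varepsilon\in(0,1]$ and $t,s>0$. If (2) holds, then $E_D\le\min\{n,e-1\}\,\varepsilon$.

**Proof :** The definition of $K$ and the first condition in (2) say that

$$
2^{n-K}q=a_0+s,\qquad 2^{n-K}p\le a_1-t. \tag{5}
$$

Let $r$ be a pattern of level $k$. We apply Lemma 1 to one factor of (1) and bound the other by 1.

- If $k\le K$, then $c_0(r)\ge2^{n-k}q\ge a_0+s$, so $\pi(r)\le e^{-2m_0s^2}\le\varepsilon(2n)^{-K}$ by $m_0\ge M_0(s)$.
- If $k>K$, then $c_1(r)\le2^{n-k}p\le a_1-t$, so $\pi(r)\le e^{-2m_1t^2}\le\varepsilon(2n)^{-n}$ by $m_1\ge M_1(t)$.

In both cases $\pi(r)\le\varepsilon(2n)^{-k}$. Since there are $2^k\binom nk\le(2n)^k/k!$ patterns of level $k$,

$$
E_D\le\varepsilon\sum_{k=1}^n\frac1{k!}\le\min\{n,e-1\}\,\varepsilon. \tag{6}
$$

□

### 3.3 A Logarithmic Bound

The proof of the theorem of [3] is now complete. Its authors also asked for tighter estimates, and the same argument gives one: the leading factor $n$ in $M_1(t)$ can be replaced by $K$.

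**Theorem 2:** Theorem 1 remains true if the condition $m_1\ge M_1(t)$ is replaced by

$$
m_1\ge\frac{K\ln(2n)-\ln\varepsilon}{2t^2}.
$$

**Proof :** We first extend Lemma 1. Let $\gamma\ge1$. For $0<u<a$, the term of $F(u^\gamma)$ with index $j$ has logarithmic derivative

$$
\frac\gamma u\cdot\frac{j-mu^\gamma}{1-u^\gamma}\ \ge\ \frac\gamma u\cdot\frac{j-mu}{1-u}\ \ge\ 4\gamma m(a-u).
$$

The first inequality holds because $(j-mv)/(1-v)=m-(m-j)/(1-v)$ is nonincreasing in $v\in(0,1)$, and the second is (4). Thus $F(u^\gamma)e^{2\gamma m(a-u)^2}$ is nondecreasing on $[0,a]$, and it is at most 1 at $u=a$. For $0<t\le a$, taking $u=c^{1/\gamma}$ gives

$$
b_+(m,a,c)\le e^{-2\gamma mt^2}\qquad\text{if } 0\le c\le(a-t)^\gamma. \tag{7}
$$

In the proof of Theorem 1, only the case $k>K$ involves $m_1$. Since $P_1$ is a probability distribution, we have $2^np\ge1$, and hence $K>0$ by (5). Put $\gamma=k/K>1$. Then

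$$
c_1(r)\le 2^np\cdot2^{-k}\le(2^np\cdot2^{-K})^\gamma\le(a_1-t)^\gamma .
$$

By (7) and $\varepsilon\le1$,

$$
\pi(r)\le e^{-2\gamma m_1t^2}\le\bigl(\varepsilon(2n)^{-K}\bigr)^\gamma\le\varepsilon(2n)^{-k},
$$

and (6) follows as before. □

**Corollary 1:** Let $a_1>a_0$. The random domain satisfies $E_R\le1$ if

$$
\min\{m_1,m_0\}\ \ge\ \frac{2}{(a_1-a_0)^2}\left(\ln(2n)\,\log_2\frac{2}{a_1+a_0}+\ln(e-1)\right).
$$

Conversely, $E_R\le1$ requires $m_1+m_0\ge\log_2(2n)$. Hence, for fixed $a_1>a_0$, the smallest data size with $E_R\le1$ is $\Theta(\log n)$.

**Proof :** Apply Theorem 2 with $p=q=2^{-n}$, $t=s=(a_1-a_0)/2$ and $\varepsilon=1/(e-1)$. For the converse, each of the $2n$ patterns of level 1 appears in all true examples and in no false example with probability $2^{-m_1-m_0}$. Therefore $E_R\ge2n\cdot2^{-m_1-m_0}$. □

For $(n,a_1,a_0)=(13,0.10,0)$, Corollary 1 asks for 2925 examples of each label, against the bounds of just over 6000 reported in [3]. The exact computation in [3] shows that $(m_1,m_0)=(81,149)$ is already enough, so the constants are still far from tight.

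## 4. Conclusion

We proved the main theorem of [3], with fewer hypotheses and a stronger conclusion, from the derivative estimate (4) and the single bound $\pi(r)\le\varepsilon(2n)^{-k}$. The same argument showed that the data size needed for the random domain has order $\log n$. Determining its sharp dependence on $a_1$ and $a_0$ is left for future work.
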